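\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{openproblem}[theorem]{Open problem}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Hd}{\{0,1\}^d}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

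\begin{document}

\title{Influence as a budget across sample sizes:\\
Sharp learning curves for monotone functions on $\{0,1\}^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monotone function $f:\Hd\to[0,1]$ of total influence at most $K$ is
observed with noise at $n$ uniform points. \citet{biau-a} placed the
minimax risk between $K^2/(\log n)^{3/2}$ and $K/\sqrt{\log n}$. We
determine the risk at all sample sizes simultaneously. One sequence of
estimators satisfies
\[
 \sum_{n\ge\log(ed)}\frac1n\,\E\|\hat f_n-f\|_2^2\;\le\;CK
\]
for every $K\ge1$ and every such $f$. Conversely, every finite
nonincreasing sequence in $[0,1]$ that obeys this constraint is, up to a
constant, a lower bound for the Bayes risks of a single prior, in
polylogarithmic dimension. The minimax rate $K/\log n$ is the special
case of a constant sequence. The upper bound needs no monotonicity, and
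it holds when $K$ only bounds the $L^p$-influence for some $p<2$, with a
constant of the optimal order $1/(2-p)$. If the $L^2$-influence is at
most $B\in[1,K]$, then $K$ can be replaced by $B\log(eK/B)$. The main
tool is a subadditivity inequality for quantization errors on product
spaces.
\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

Monotone regression on many binary features is impossible without a
further assumption. \citet{biau-a} proposed to bound the total influence
of the regression function by $K$. He obtained the risk
$O(K/\sqrt{\log n})$ whenever $\log d\le n^{1-\varepsilon}$, and the lower
bound $\Omega(K^2/(\log n)^{3/2})$. Under a second budget $B$ on the
quadratic influence he obtained $O(B/\sqrt{\log n})$, which he conjectured
to be optimal.

A minimax rate gives only a partial description of this problem, because
the worst target is allowed to change with $n$. Someone who keeps
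collecting data faces one target, and wants to know its whole learning
curve. We show that influence limits the area under that curve, drawn
against $\log n$, and that it imposes essentially no other restriction.

\subsection{The model}

Let $\mu$ be the uniform law on $\Hd$, let $\|\cdot\|_2$ be the norm of
$L^2(\mu)$, and let $\cG_d$ be the set of all functions $\Hd\to[0,1]$. The
sample $\cD_n$ consists of the pairs $(X_j,Y_j)$, $j\le n$, where
$Y_j=f(X_j)+\varepsilon_j$. All the $X_j$ and $\varepsilon_j$ are
independent, $X_j\sim\mu$, and $\E e^{t\varepsilon_j}\le e^{\sigma^2t^2/2}$
for real $t$. Write
\[
 R(\tilde f,f)=\E\|\tilde f-f\|_2^2,\qquad
 \cR_n(\cF)=\inf_{\tilde f=\tilde f(\cD_n)}\sup_{f\in\cF}R(\tilde f,f),
 \qquad L_d=\log(ed).
\]
With $\Delta_if(x)=f(x^{i\to1})-f(x^{i\to0})$, the total $L^p$-influence is
$I^{(p)}(f)=\sum_i\E_\mu|\Delta_if|^p$. On $\cG_d$ it is nonincreasing in
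$p$. Put $I=I^{(1)}$. The classes of \citet{biau-a} are
\[
 \cF_K=\{f\in\cG_d: f\text{ monotone},\ I(f)\le K\},\qquad
 \cF_{K,B}=\{f\in\cF_K: I^{(2)}(f)\le B\}.
\]
Our bounds involve the smaller quantity
\[
 \Phi(f)=\inf_{1\le p<2}\frac{I^{(p)}(f)}{2-p}\;\le\;I(f).
\]
If $I(f)\le K$ and $I^{(2)}(f)\le B\le K$, H\"older's inequality gives
$I^{(p)}(f)\le B(K/B)^{2-p}$. The choice $2-p=1/\log(eK/B)$ then yields
\begin{equation}\label{eq:holder}
 \Phi(f)\le eB\log(eK/B).
\end{equation}

\subsection{Main contributions}

We characterize the learning curves over $\cF_K$ up to constant factors.
This closes the gap in the main theorem of \citet{biau-a}, and it is
stronger than the resulting minimax rate: summing that rate with weights
$1/n$ gives a divergent series, whereas our sum is $O(K)$. The bound
extends to every $L^p$-influence with $p<2$, and we show that it fails at
$p=2$, even for monotone functions. On $\cF_{K,B}$ it disproves the
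conjectured rate $B/\sqrt{\log n}$. It also shows that a bounded quadratic
influence makes consistent estimation possible up to $K=n^{o(1)}$, and no
further.

\section{Main results}

Throughout, $c$ and $C$ denote positive universal constants, which may
change between occurrences.

\subsection{Learning curves}

\begin{theorem}[Learning curves]\label{thm:main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \textbf{Upper bound.} For every $d\ge1$ there are estimators
$\hat f_n$, depending only on $d$ and $\cD_n$, such that every
$f\in\cG_d$ satisfies
\begin{equation}\label{eq:main}
 \sum_{n\ge L_d}\frac1n\,\sup_{m\ge n}R(\hat f_m,f)
 \;\le\;C\bigl(1+\sigma+\Phi(f)\bigr).
\end{equation}
\item \textbf{Lower bound.} Let $K\ge1$, let $n^*\ge L_d$ be an integer,
and assume $d\ge C\log^2(en^*)$. Let $(r_n)_{L_d\le n\le n^*}$ be a
nonincreasing sequence in $[0,1]$ with $\sum_n r_n/n\le K$. There is a
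prior $\nu$ on the Boolean-valued members of $\cF_K$ such that
\[
 \inf_{\tilde f=\tilde f(\cD_n)}\int R(\tilde f,f)\,\nu(df)\;\ge\;c\,r_n
 \qquad\text{for all }L_d\le n\le n^*.
\]
This holds for every noise distribution, including zero noise.
\end{enumerate}
\end{theorem}

The two parts match. Under the assumptions on $K$, $n^*$ and $d$ in (ii),
they give, for arbitrary weights $a_n\ge0$,
\[
 \inf_{(\tilde f_n)}\ \sup_{f\in\cF_K}\ \sum_{L_d\le n\le n^*}a_nR(\tilde f_n,f)
 \;\asymp\;\max_{(r_n)}\sum_{L_d\le n\le n^*}a_nr_n .
\]
Here the maximum is over the sequences in (ii), and the constants depend
only on $\sigma$.

\subsection{Minimax bounds}

\begin{corollary}\label{cor}
Let $1\le B\le K$, $1\le p<2$, $n\ge L_d$ and $\lambda=\log(en/L_d)$. If
$d\ge C\log^2(en)$, then
\begin{gather*}
 c\min\Bigl(1,\frac K\lambda\Bigr)\le\cR_n(\cF_K)
 \le\cR_n\bigl(\{f\in\cG_d:I^{(p)}(f)\le K\}\bigr)
 \le\frac{C(1+\sigma)}{2-p}\,\frac K\lambda,\\
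 c\min\Bigl(1,\frac B\lambda\Bigr)\le\cR_n(\cF_{K,B})
 \le C(1+\sigma)\frac{B\log(eK/B)}{\lambda}.
\end{gather*}
The upper bounds hold for all $d$ and are all achieved by $\hat f_n$.
Moreover, $\cR_n(\cF_K)\ge cK/\log n$ whenever $1\le K\le\sqrt{\log n}$
and $d\ge C\log n$.
\end{corollary}

When $\log d\le n^{1-\varepsilon}$ we have
$\lambda\asymp_\varepsilon\log n$. In the range
$1\le B\le K\le\sqrt{\log n}$ considered by \citet{biau-a}, the gap on
$\cF_{K,B}$ thus falls to $\log(eK/B)=O(\log\log n)$. The next result shows
that some such factor is needed.

\begin{theorem}[Large first-order budgets]\label{thm:large}
Let the noise be $N(0,\sigma^2)$ with $\sigma>0$, and let
$n\ge n_0(\sigma)$. If $\log n\le K\le n$, $d\ge K^2$ and
$t=\log K/\log n$, then
\[
 \cR_n(\cF_{K,1})\ge\frac{c\,t}{\log(e/t)}.
\]
\end{theorem}

Take $d=n^2$, for instance. The upper bound is then $C(1+\sigma)t$, so
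$\cR_n(\cF_{K,1})\to0$ if and only if $K=n^{o(1)}$. For $K=n$ the risk
stays bounded below, although $I^{(2)}\le1$ and $I^{(p)}\le e$ for
$p=2-1/\log n$. Hence the factor $1/(2-p)$ cannot be replaced by one of
smaller order, and \eqref{eq:main} fails with $I^{(2)}$ in place of $\Phi$.

\subsection{Notation and organization}

We write $\dist$ for distance in $L^2(\mu)$, $H$ for entropy and $\MI$ for
mutual information, both in nats. For a random function $g$, put
$\nn g^2=\E\|g\|_2^2$. Section~\ref{sec:budget} describes the method and
earlier work. Section~\ref{sec:tools} proves a quantization bound for
smooth functions. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the
upper and lower bounds, and Section~\ref{sec:disc} lists what remains open.

\section{Influence as a budget across sample sizes}\label{sec:budget}

A sparse union of conjunctions of width $w$ and total measure $\alpha$ has
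influence about $\alpha w$. If the conjunctions are unknown, the union
contributes about $\alpha$ to the risk until $\log n$ reaches order $w$.
Its influence is therefore the area that it adds under the learning curve.
Superposing several widths gives the lower bound.

For the upper bound we draw $f$ from a prior and study the error $D(N)$ of
its best description of length $N$. The integral of $D(N)$ against
$d\log N$ turns out to be nearly subadditive when the coordinates are split
into two blocks. Repeated random halving reduces the effective degree to a
constant, where a junta theorem is enough. This handles one sample size.
To add up all sample sizes, we apply a homogeneous form of that result to
the increments of a martingale of finer and finer descriptions.

\medskip\noindent\textbf{Related work.}

\emph{Regression on the hypercube.} The closest work is \citet{biau-a}. Its
sequel \citep{biau-b} obtains the rate $B/\log n$ for monotone functions of
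$\Theta(\log n)$ variables. It also finds the rate over the ellipsoid
$I^{(2)}\le B$, in a range where $d=n^{o(1)}$. We do not restrict the
number of active variables.

\emph{Spectral concentration.} The proof of the junta theorem of
\citet{friedgut} concentrates a Boolean function of influence $K$ on
$e^{O(K^2)}$ characters, at constant accuracy. \citet{kklms}, building on
\citet{bk}, improved this to $e^{O(K\log K)}$. The bound $e^{O(K)}$ would
follow from the entropy--influence conjecture of \citet{fk}, which we
neither use nor prove. We borrow from \citet{bk} and \citet{kklms} the idea
of lowering the degree by random partitions.

\emph{Learning theory.} \citet{os} learn monotone Boolean functions of
small influence, and \citet{bcost} prove lower bounds for learning monotone
functions. For bounded polynomials, the dependence on $\log d$ and the
metric entropy are studied by \citet{ei} and \citet{eis}; see also
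\citet{ivanisvili}. The distinction between a fixed target and one that
changes with $n$ is emphasized by \citet{al}.

\emph{Borrowed techniques.} The first step of Lemma~\ref{lem:merge} is a
form of the pinning argument of \citet{montanari} and \citet{rt}. Its last
step is inspired by the use of complex interpolation for entropy
inequalities \citep{sbt}. Lemma~\ref{lem:hom} uses Maz'ya's truncation
method \citep[see][]{bcls}. The prior in Theorem~\ref{thm:main}(ii) is a
multiscale version of the random DNF of \citet{talagrand}, with a variable
attached to each term as in \citet{cwx}.

\section{Fourier analysis and quantization}\label{sec:tools}

\subsection{Preliminaries}

The following facts can be found in \citet{odonnell}. With
$\chi_S(x)=\prod_{i\in S}(2x_i-1)$ and $f=\sum_S\hat f(S)\chi_S$,
\[
 \Delta_if=2\sum_{S\ni i}\hat f(S)\chi_{S\setminus\{i\}},\qquad
 I^{(2)}(f)=4\sum_S|S|\hat f(S)^2\ge4\Var(f).
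\]
The noise operator $T_\rho f=\sum_S\rho^{|S|}\hat f(S)\chi_S$,
$0\le\rho\le1$, preserves monotonicity. It is hypercontractive:
$\|T_{\sqrt{p-1}}f\|_2\le\|f\|_p$ for $1\le p\le2$. Let $f_J$ be the average
of $f$ over the coordinates outside $J$. Both $T_\rho$ and $f\mapsto f_J$
preserve $\cG_d$ and, by Jensen's inequality, do not increase $I^{(p)}$. A
monotone $f\in\cG_s$ has $I(f)=2\sum_i\hat f(\{i\})\le\sqrt s$. We also use
Pinsker's inequality $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$, and the bound
$\sum_i\MI(Z_i;W)\le\MI(Z;W)$ for independent $Z_i$.

Until Section~\ref{ssec:est}, random functions take finitely many values.
A \emph{code of length $N$} is a random variable with at most $e^N$ values.
The quantization error of a random function $f$ is
\[
 D_f(N)=\min_{|\cC|\le e^N}\E\,\dist(f,\cC)^2 .
\]
Every code $G$ of length $N$ satisfies $D_f(N)\le\nn{f-\E[f\mid G]}^2$, with
equality for some $G$ that is a function of $f$. If $f$ and $g$ take values
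in $\cG_d$, the codebook $\cC$ can be taken inside $\cG_d$, and so
\begin{equation}\label{eq:lip}
 D_f(N)\le D_g(N)+2\nn{f-g}.
\end{equation}
Fix $p\in[3/2,2)$ and put
\[
 \theta=2-p,\qquad q=2^{1/\theta}\ge4,\qquad
 \Sigma_\Lambda(f;N)=\sum_{\ell=0}^{\Lambda-1}D_f(Nq^\ell).
\]
No constant below depends on $p$.

\subsection{Subadditivity over two blocks}

\begin{lemma}\label{lem:merge}
Let $f$ be a random $[0,1]$-valued function of $(a,b)$, where $a$ and $b$
range over finite sets with the uniform measures. For $N\ge1$ and integers
$\Lambda\ge1$,
\[
 \Sigma_\Lambda(f;C\Lambda^{27}N^2)\le
 \E_a\Sigma_\Lambda(f(a,\cdot);N)+\E_b\Sigma_\Lambda(f(\cdot,b);N)+1 .
\]
\end{lemma}

\begin{proof}
For $\ell<\Lambda$, let $V_{a,\ell}$ be the list of optimal codes of lengths
$N,Nq,\dots,Nq^\ell$ for the row $f(a,\cdot)$. These lists are nested in
$\ell$ and have length at most $2Nq^\ell$. Define $W_{b,\ell}$ in the same
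way for the column $f(\cdot,b)$. Let $\delta>0$ be a small number, chosen at
the end.

\smallskip\noindent\textbf{Step 1: Decoupling rows from columns.}
We construct nested codes $G_0,\dots,G_{\Lambda-1}$ such that $G_\gamma$ has
length at most $8\Lambda N^2q^\gamma/\delta$ and
\begin{equation}\label{eq:pin}
 \E_{a,b}\,\MI(V_{a,\alpha};W_{b,\beta}\mid G_\gamma)\le\delta
 \qquad(\alpha+\beta\le\gamma).
\end{equation}
By nesting, it suffices to treat $\alpha+\beta=\gamma$. Start from
$G=G_{\gamma-1}$, where $G_{-1}$ is constant. If such a pair violates
\eqref{eq:pin} for $G$, choose $a$ with
$\E_b\MI(V_{a,\alpha};W_{b,\beta}\mid G)>\delta$ and append $V_{a,\alpha}$
to $G$. This lowers $\E_bH(W_{b,\beta}\mid G)\in[0,2Nq^\beta]$ by more than
$\delta$, and it raises no conditional entropy. Each $\beta$ is therefore
used at most $2Nq^\beta/\delta$ times, at a cost of $2Nq^\alpha$ each time.
Stage $\gamma$ adds at most $4\Lambda N^2q^\gamma/\delta$ to the length, and
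summing over the stages proves the claim.

\smallskip\noindent\textbf{Step 2: Three families of projections.}
Work in the Hilbert space with norm $\nn\cdot$. For indices below $\Lambda$,
let $P_\alpha$, $Q_\beta$ and $\Pi_\gamma$ be the conditional expectations
given $(a,b,V_{a,\alpha})$, $(a,b,W_{b,\beta})$ and $(a,b,G_\gamma)$. At
index $\Lambda$ let them be the identity, and at index $-1$ zero. The
increments $\dot P_\alpha=P_\alpha-P_{\alpha-1}$, $0\le\alpha\le\Lambda$,
are mutually orthogonal projections whose sum is the identity. Put
\[
 e(P)=\sum_{\alpha=0}^{\Lambda}\alpha\nn{\dot P_\alpha f}^2
 =\sum_{\ell=0}^{\Lambda-1}\nn{f-P_\ell f}^2,
\]
and use the same notation for $Q$ and $\Pi$. It is enough to prove
$e(\Pi)\le e(P)+e(Q)+1$ with $\delta=c\Lambda^{-26}$.

Let
$w(\alpha,\gamma,\beta)=\langle\dot P_\alpha f,\dot\Pi_\gamma\dot Q_\beta f\rangle\in[-1,1]$.
Suppose $\alpha+\beta\le\gamma'<\Lambda$. For fixed $(a,b)$, the variables
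$\dot P_\alpha f$ and $\dot Q_\beta f$ are functions of $V_{a,\alpha}$ and
$W_{b,\beta}$, respectively, and are bounded by $1$. Their mean conditional
covariance given $G_{\gamma'}$ is
$\langle\dot P_\alpha f,(\mathrm{Id}-\Pi_{\gamma'})\dot Q_\beta f\rangle$. By
Pinsker's inequality and \eqref{eq:pin}, its absolute value is at most
$\sqrt{2\delta}$. For $\gamma'=\Lambda$ this inner product is zero. Taking
$\gamma'=\gamma-1$ and $\gamma'=\gamma$, we get
\begin{equation}\label{eq:w}
 |w(\alpha,\gamma,\beta)|\le3\sqrt\delta\qquad\text{if }\gamma>\alpha+\beta.
\end{equation}

\noindent\textbf{Step 3: The maximum principle.}
Consider the Laurent polynomial
\[
 F(z)=\sum_{\alpha,\beta,\gamma}w(\alpha,\gamma,\beta)\,z^{\alpha+\beta-\gamma}.
\]
Then $F(1)=\nn f^2$ and $F'(1)=e(P)+e(Q)-e(\Pi)$. For $|z|=1$, the operators
$\sum z^\alpha\dot P_\alpha$, $\sum z^{-\gamma}\dot\Pi_\gamma$ and
$\sum z^\beta\dot Q_\beta$ are unitary on the complexified space, so
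$|F(z)|\le F(1)$.

Write $F=F_++F_-$, where $F_-$ collects the negative powers. By
\eqref{eq:w}, the absolute values of the coefficients of $F_-$ sum to at
most $\eta=3(\Lambda+1)^3\sqrt\delta$. Hence $|F_-'(1)|\le\Lambda\eta$, and
$|F_+|\le F_+(1)+2\eta$ on the unit circle. The latter bound extends to the
disc. Since $|F_+''|\le4(\Lambda+1)^5$ on $[0,1]$, we have for $0<t\le1$
\[
 2\eta\ge F_+(1-t)-F_+(1)\ge-tF_+'(1)-2(\Lambda+1)^5t^2 .
\]
Taking $t=\sqrt\eta\le1$ gives $F'(1)\ge-5(\Lambda+1)^5\sqrt\eta$. This is at
least $-1$ for $\delta=c\Lambda^{-26}$.
\end{proof}

\subsection{Reducing the dimension}

Lemma~\ref{lem:merge} squares the length, and with it any factor $L_d$. To
avoid this loss we apply it in a small cube, where each variable is hidden
among $M$ copies. A short code can locate only a few variables there, and
only those need to be named in the large cube.

\begin{lemma}\label{lem:hide}
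Let $f(x)=g(x_{\iota(1)},\dots,x_{\iota(r)})$, where $g\in\cG_r$ and the
injection $\iota:[r]\to[d]$ are random. Let $\pi$ be uniform on $[M]^r$ and
independent of $(g,\iota)$. Define $g^\pi\in\cG_{rM}$ by
$g^\pi(y)=g(y_{1,\pi_1},\dots,y_{r,\pi_r})$. Then, for $N\ge1$,
\[
 D_f(4M^3NL_d)\le D_{g^\pi}(N)+3/\sqrt M .
\]
\end{lemma}

\begin{proof}
Let $G$ be an optimal code of length $N$ for $g^\pi$, and let
$W=(g,\iota,G)$. Let $\kappa_i$ be the Kullback--Leibler divergence of the
law of $\pi_i$ given $W$ from the uniform law. Then
\[
 \E\sum_i\kappa_i\le\MI(\pi;W)=\MI(\pi;G\mid g,\iota)\le N.
\]
Let $J=J(W)$ consist of the $\min(r,\lceil NM^2\rceil)$ indices with the
largest $\kappa_i$. For $i\notin J$ we have
$\kappa_i\le\bar\kappa:=\sum_j\kappa_j/(NM^2)$, and $\E\bar\kappa\le M^{-2}$.
By Pinsker's inequality, each value of such a $\pi_i$ has conditional
probability at most $1/M+\sqrt{\bar\kappa}$. With $h=g-g_J$, Parseval's
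identity gives
\[
 \nn{\E[h^\pi\mid W]}^2
 =\E\sum_{S\not\subseteq J}\hat g(S)^2\sum_{u\in[M]^S}\P(\pi_S=u\mid W)^2
 \le\frac1M+\E\sqrt{\bar\kappa}\le\frac2M .
\]
The code $G'=(G,J,\pi|_J,\iota|_J)$ has length at most
$N+2NM^2\log(rMd)\le4M^3NL_d$. Given $G'$, the functions $(g_J)^\pi$ and
$f_{\iota(J)}$ differ by a known renaming of variables, and $f_{\iota(J)}$
is a known orthogonal projection of $f$. Since both $G'$ and $W$ determine
$G$,
\[
 \nn{\E[g^\pi\mid G]}\le\nn{\E[(g_J)^\pi\mid G']}+\sqrt{2/M}
 \le\nn{\E[f\mid G']}+\sqrt{2/M}.
\]
These norms are at most $1$, so
$\nn{\E[g^\pi\mid G]}^2\le\nn{\E[f\mid G']}^2+3/\sqrt M$. Subtract from
$\nn{g^\pi}^2=\nn f^2$ to conclude.
\end{proof}

\subsection{Quantization of smooth functions}

For an integer $k\ge1$, which plays the role of the degree, put
\[
 \cE_k(f)=\sum_S(1+1/k)^{|S|}\hat f(S)^2+I^{(p)}(f)/k .
\]
We begin with a crude bound, obtained by the argument of \citet{friedgut}.

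\begin{lemma}\label{lem:junta}
Let $f\in\cG_d$, let $j\ge1$ be an integer, and let $J$ consist of the
$\min(d,\lceil q^{4j}\rceil)$ coordinates with the largest
$\|\Delta_if\|_p$. Then
\begin{equation}\label{eq:junta}
 \sum_{S\not\subseteq J\ \mathrm{or}\ |S|>j}\hat f(S)^2\le k2^{-j/k}\cE_k(f).
\end{equation}
Consequently, every random $f\in\cG_d$ satisfies
\begin{equation}\label{eq:tail}
 \sum_{\ell\ge6k^4}D_f(q^\ell L_d)\le C\bigl(1+\E\cE_k(f)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $A=I^{(p)}(f)$, and let $u\le1$ be the Fourier weight on the sets
$S\not\subseteq J$ with $|S|\le j$. For $i\notin J$ we have
$\|\Delta_if\|_p^p\le Aq^{-4j}$. As $p-1\ge1/2$, hypercontractivity gives
\[
 u\le2^j\sum_{i\notin J}\|\Delta_if\|_p^2\le2^jA^{2/p}q^{-4j\theta/p}.
\]
Thus $u\le u^{p/2}\le2^jAq^{-2j\theta}=2^{-j}A$. The weight above degree $j$
is at most $2^{-j/k}$ times the first term of $\cE_k(f)$. This proves
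\eqref{eq:junta}.

There are at most $(|J|+1)^j\le q^{5j^2}$ remaining coefficients. Encode
$J$, together with the nearest point to this coefficient vector in a
$2^{-j}$-net of the Euclidean unit ball. The length is at most
$q^{5j}\log d+q^{5j^2}\log(3\cdot2^j)\le q^{6j^2}L_d$. Therefore
\[
 D_f(q^{6j^2}L_d)\le k2^{-j/k}\bigl(1+\E\cE_k(f)\bigr).
\]
Now \eqref{eq:tail} follows because $D_f$ is nonincreasing and
$\sum_{j\ge k^2}(12j+6)k2^{-j/k}\le C$.
\end{proof}

\begin{proposition}\label{prop:smooth}
If $k$ is a power of two, every random $f\in\cG_d$ satisfies
\[
 \sum_{\ell\ge0}D_f(q^{Ck+\ell}L_d)\le Ck\bigl(1+\E\cE_k(f)\bigr).
\]
\end{proposition}

\begin{proof}
We show by induction that, for all $d$ and all random $f\in\cG_d$,
\[
 \sum_{\ell\ge0}D_f(q^{s_k+\ell}L_d)\le A_k\bigl(1+\E\cE_k(f)\bigr),
\]
where $s_1=0$, $A_1=C$, $s_k=2s_{k/2}+C\log(2k)$ and $A_k=2A_{k/2}+C$.
Dividing these recurrences by $k$ shows that $s_k$ and $A_k$ are $O(k)$.

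The case $k=1$ follows from \eqref{eq:tail}. Let $k\ge2$ and
$\Lambda=6k^4$. Again by \eqref{eq:tail}, only the terms $\ell<\Lambda$
need attention. Take $J$ from Lemma~\ref{lem:junta} with $j=k^2$. By
\eqref{eq:lip} and \eqref{eq:junta}, replacing $f$ by $f_J$ changes the sum
of these terms by at most
\[
 2\Lambda\bigl(k2^{-k}\E\cE_k(f)\bigr)^{1/2}\le C\bigl(1+\E\cE_k(f)\bigr).
\]
Apply the construction of Lemma~\ref{lem:hide} to $f_J$ with $M=\Lambda^2$,
and call the result $u$. It satisfies $\cE_k(u)\le\cE_k(f)$, and its
dimension $d'=|J|M$ satisfies $L_{d'}\le Ck^2q$.

Let $T$ be an independent uniform subset of $[d']$. Let $u_{T,z}$ be the
restriction of $u$ obtained by fixing the coordinates outside $T$ to uniform
values $z$. (If $T$ is empty, add a dummy variable.) By Parseval's identity,
\[
 \E_z\cE_{k/2}(u_{T,z})=\sum_S(1+2/k)^{|S\cap T|}\hat u(S)^2
 +\frac2k\sum_{i\in T}\|\Delta_iu\|_p^p .
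\]
The average of this over $T$ is exactly $\cE_k(u)$. Put
$N=q^{s_{k/2}}L_{d'}$ and $N'=C\Lambda^{27}N^2$. Apply
Lemma~\ref{lem:merge} to each split $(T,T^c)$, use the induction hypothesis
on the rows and columns, and average over $T$. This gives
\[
 \Sigma_\Lambda(u;N')\le2A_{k/2}\bigl(1+\E\cE_k(f)\bigr)+1 .
\]
By Lemma~\ref{lem:hide},
$\Sigma_\Lambda(f_J;4M^3N'L_d)\le\Sigma_\Lambda(u;N')+3$. Finally,
$4M^3N'\le Ck^Cq^{2+2s_{k/2}}\le q^{s_k}$, which completes the induction.
\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

\subsection{Covering at one scale}

\begin{lemma}\label{lem:cover}
For each integer $k\ge1$ there is a set $\cC$ of functions with
$\log|\cC|\le q^{Ck}L_d$ such that
\[
 \dist(f,\cC)^2\le4\bigl(I^{(p)}(f)/k+q^{-k}\bigr)\qquad(f\in\cG_d).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Constant accuracy.} Let $U\in\cG_{d'}$ be random, with
$I^{(p)}(U)\le5k$. Let $k'\ge5k$ be a power of two, and let
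$\rho=(1+1/k')^{-1/2}$. Then $\cE_{k'}(T_\rho U)\le2$ and
$\|U-T_\rho U\|_2^2\le(1-\rho)I^{(2)}(U)\le5k/k'$. By
Proposition~\ref{prop:smooth} and \eqref{eq:lip},
\[
 D_U(q^{Ck'+\ell}L_{d'})\le\frac{3Ck'}{\ell+1}+2\sqrt{5k/k'}.
\]
Choosing $k'$ and then $\ell$ sufficiently large, both of order $k$, yields
\begin{equation}\label{eq:const}
 D_U(q^{Ck}L_{d'})\le1/64 .
\end{equation}

\noindent\textbf{Step 2: Amplification.} Let $\tau\in[q^{-k},1]$. Take a
maximal family $f_1,\dots,f_m\in\cG_d$ with $I^{(p)}(f_a)\le k\tau$ and
$\Var(f_a-f_b)>\tau$ for $a\ne b$. With $t=\lceil3/\tau\rceil$, define
functions of $td+1$ bits by
\[
 U_a(y,x^1,\dots,x^t)=\frac12+\frac12\cos\Bigl(\frac{\pi y}2+\sum_{l=1}^tf_a(x^l)\Bigr).
\]
They satisfy $I^{(p)}(U_a)\le1+tk\tau\le5k$. Let $h=f_a-f_b$ with $a\ne b$.
Since $\cos v\le1-v^2/3$ on $[-2,2]$, independent $X,X'\sim\mu$ give
$|\E_\mu e^{\mathrm ih}|^2=\E\cos(h(X)-h(X'))\le1-2\tau/3$. Hence
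\[
 \|U_a-U_b\|_2^2=\tfrac14\bigl(1-\operatorname{Re}[(\E_\mu e^{\mathrm ih})^t]\bigr)
 \ge\tfrac14(1-e^{-1})>\tfrac18 .
\]
Apply \eqref{eq:const} to a uniformly chosen $U_a$. At least half of the
$U_a$ lie within squared distance $1/32$ of a codeword, and no codeword
serves two of them. Thus $\log m\le\log2+q^{Ck}L_{td+1}$. As $t\le4q^k$,
this is at most $q^{Ck}L_d$ after enlarging $C$.

Add to each $f_a$ the constants in a $\sqrt\tau$-net of $[-1,1]$. By
maximality, the resulting set covers $\{f\in\cG_d:I^{(p)}(f)\le k\tau\}$
with squared radius $2\tau$. Let $\cC$ be the union of these sets over
$\tau=2^{-l}\in[q^{-k},1]$. Include also the zero function, which handles
the case $I^{(p)}(f)>k$.
\end{proof}

We need a version that scales quadratically with the amplitude. Put
\[
 \Gamma(g)=\sum_i\E_\mu\Bigl[|\Delta_ig(X)|^p
 \bigl(|g(X^{i\to0})|+|g(X^{i\to1})|\bigr)^\theta\Bigr].
\]

\begin{lemma}\label{lem:hom}
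For each integer $k\ge1$ there is a set $\cC'$ with
$\log|\cC'|\le q^{Ck}L_d$ such that
$\dist(g,\cC')^2\le C(\Gamma(g)/k+q^{-k})$ for all $g:\Hd\to[-1,1]$.
\end{lemma}

\begin{proof}
Let $l_0=\lceil k\log_2q\rceil$. For $1\le l\le l_0$, let $\phi_l$ be the
primitive, vanishing at $0$, of the indicator of the shell
$\{v:2^{-l}<|v|\le2^{1-l}\}$. For $v,v'\in[-1,1]$, put
$b_l=|\phi_l(v)-\phi_l(v')|$. We claim that
\begin{equation}\label{eq:shell}
 \sum_l2^{-l\theta}b_l^p\le(|v|+|v'|)^\theta|v-v'|^p,\qquad
 |v-v'|\le8\max_lb_l+2^{1-l_0}.
\end{equation}
The first inequality holds because $\sum_lb_l\le|v-v'|$, and $b_l>0$ forces
$|v|+|v'|>2^{-l}$. The second is clear if at most two $b_l$ are nonzero.
Otherwise, let $l$ be the first index with $b_l>0$. The interval between $v$
and $v'$ then crosses shell $l+1$, so $b_{l+1}\ge2^{-l-1}$, whereas
$|v-v'|\le2^{2-l}$.

Apply Lemma~\ref{lem:cover} to each function
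$\frac12+2^{l-1}\phi_l(g)\in\cG_d$ and undo the scaling. We obtain functions
$h_l$, drawn from fixed codebooks, with
\[
 \sum_l\|\phi_l(g)-h_l\|_2^2
 \le C\sum_l\Bigl(\frac{2^{-l\theta}I^{(p)}(\phi_l(g))}k+4^{-l}q^{-k}\Bigr)
 \le C\Bigl(\frac{\Gamma(g)}k+q^{-k}\Bigr).
\]
Let $\bar g(x)$ minimize $\sum_l(\phi_l(v)-h_l(x))^2$ over $v\in[-1,1]$. Then
$\sum_l(\phi_l(\bar g)-\phi_l(g))^2\le4\sum_l(\phi_l(g)-h_l)^2$ pointwise.
The second inequality in \eqref{eq:shell} now bounds $\|g-\bar g\|_2^2$ as
required. There are at most $|\cC|^{l_0}$ possible functions $\bar g$, and
$l_0\le q^k$.
\end{proof}

\subsection{Summing over scales}

\begin{lemma}\label{lem:mart}
Let $f\in\cG_d$ be random, let $G_0,G_1,\dots$ be nested codes, and put
$m_j=\E[f\mid G_j]$. Then $\sum_j\E\,\Gamma(m_{j+1}-m_j)\le48\,\E I^{(p)}(f)$.
\end{lemma}

\begin{proof}
It suffices to treat one edge $(x,x')$ of the cube. Put
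\begin{gather*}
 Z=f(x')-f(x),\qquad Z_j=\E[Z\mid G_j],\qquad
 \delta_j=Z_{j+1}-Z_j,\qquad M_j=\max_{l\le j+1}|Z_l|,\\
 a_j=|m_{j+1}(x)-m_j(x)|+|m_{j+1}(x')-m_j(x')|.
\end{gather*}
Terms with $M_j=0$ vanish and are omitted. Since $p/2+\theta/2=1$,
\[
 |\delta_j|^pa_j^\theta=(\delta_j^2M_j^{-\theta})^{p/2}(a_j^2M_j^p)^{\theta/2}
 \le\delta_j^2M_j^{-\theta}+a_j^2M_j^p .
\]
The function $\varphi(z)=|z|^p$ has $\varphi''\ge\frac34M_j^{-\theta}$ almost
everywhere on $[-M_j,M_j]$. Hence
\[
 \tfrac38\delta_j^2M_j^{-\theta}\le\varphi(Z_{j+1})-\varphi(Z_j)-\varphi'(Z_j)\delta_j .
\]
Taking expectations and summing gives
$\E\sum_j\delta_j^2M_j^{-\theta}\le\frac83\E|Z|^p$.

The martingales $m_j(x)$ and $m_j(x')$ stay in $[0,1]$, so
$\E[\sum_{j\ge l}a_j^2\mid G_{l+1}]\le4+1$. Moreover, $M_l$ is determined by
$G_{l+1}$. With $M_{-1}=0$, Doob's inequality gives
\[
 \E\sum_ja_j^2M_j^p=\E\sum_l(M_l^p-M_{l-1}^p)\sum_{j\ge l}a_j^2
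 \le5\,\E\sup_l|Z_l|^p\le45\,\E|Z|^p.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:all}
Every random $f\in\cG_d$ satisfies
$\sum_{\ell\ge0}D_f(2^\ell L_d)\le C(1+\E\Phi(f))$.
\end{proposition}

\begin{proof}
\textbf{Step 1: A fixed exponent.} For $j\ge0$ put $\eta_j=q^{-2^j}$, and let
$N_j=q^{C2^j}L_d$ be the length in Lemma~\ref{lem:hom} for $k=2^j$. Build
$G_j$ from $G=G_{j-1}$, with $G_{-1}$ constant, as follows. As long as some
function $W$ of $f$, of length $N_j$, satisfies
\[
 \nn{\E[f\mid G,W]-\E[f\mid G]}^2>\eta_j,
\]
append it to $G$. Each step lowers $\nn{f-\E[f\mid G]}^2$ by more than
$\eta_j$, so there are at most $1/\eta_j$ steps. Thus $G_j$ has length at
most $q^{C_12^j}L_d$, for a universal $C_1\ge1$.

Put $m_j=\E[f\mid G_j]$ and $g_j=m_{j+1}-m_j$. For large $j$ the choice
$W=f$ is allowed, so $m_j\to f$. Now let $W$ be the nearest point to $g_j$ in
the codebook of Lemma~\ref{lem:hom} with $k=2^j$. Since $G_{j+1}$ determines
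$W$, we have $\E[g_j\mid G_j,W]=\E[f\mid G_j,W]-m_j$. The stopping rule and
orthogonality give
\[
 \nn{g_j}^2\le\eta_j+\nn{g_j-W}^2\le C\bigl(\eta_j+2^{-j}\E\Gamma(g_j)\bigr).
\]
We have $\nn{f-m_j}^2=\sum_{l\ge j}\nn{g_l}^2$ and
$\sum_j2^j\eta_j=\sum_j2^j2^{-2^j/\theta}\le C\theta$. Lemma~\ref{lem:mart}
therefore yields
\[
 \sum_j2^j\nn{f-m_j}^2\le2\sum_j2^j\nn{g_j}^2\le C\bigl(\theta+\E I^{(p)}(f)\bigr).
\]
For $C_12^j/\theta\le\ell<C_12^{j+1}/\theta$, use
$D_f(2^\ell L_d)\le\nn{f-m_j}^2$. For $\ell<C_1/\theta$, use a codebook of
$2^\ell$ equally spaced constants, whose squared error is at most
$\Var(f)+4^{-\ell}\le I^{(p)}(f)+4^{-\ell}$. Altogether,
\begin{equation}\label{eq:fixed}
 \sum_{\ell\ge0}D_f(2^\ell L_d)\le C\bigl(1+\E I^{(p)}(f)/\theta\bigr).
\end{equation}

\noindent\textbf{Step 2: Adapting the exponent.} Put $p_s=2-2^{-s}$ for
integers $s\ge1$. Since $I^{(p)}$ is nonincreasing in $p$, each $f$ has an
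index $s=s(f)$ with $2^sI^{(p_s)}(f)\le3\Phi(f)$. Apply \eqref{eq:fixed},
with $p=p_s$, to the conditional law of $f$ given $s(f)=s$. At level $\ell$,
take the union of the resulting codebooks for $s\le\ell+1$ and of the
$2^\ell$ constants. Its length is at most $2^{\ell+1}L_d$. The levels with
$\ell+1<s(f)$ contribute at most $s(f)\Var(f)+2\le3\Phi(f)+2$. Averaging over
$s$, and using $D_f(L_d)\le1$, proves the proposition.
\end{proof}

\subsection{The estimator}\label{ssec:est}

Let $\mathcal N_\ell$ consist of the members of $\cG_d$ with values in
$2^{-\ell}\mathbb Z$. Choose $\ell_0$ such that
$\log|\mathcal N_\ell|\le2^\ell$ for all $\ell\ge\ell_0$. Call a sequence of
nonempty sets $(\cC_\ell)_{\ell\ge0}$ \emph{admissible} if
$\cC_\ell\subseteq\mathcal N_\ell$ and $\log|\cC_\ell|\le2^\ell L_d$ for all
$\ell$, and $\cC_\ell=\mathcal N_\ell$ for $\ell\ge\ell_0$. There are finitely
many admissible sequences.

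Rounding codewords into $\mathcal N_\ell$ adds at most $2^{1-\ell}$ to a
squared distance. By Proposition~\ref{prop:all}, every finitely supported
prior therefore has an admissible sequence for which
$\sum_\ell\dist(f,\cC_\ell)^2-C(1+\Phi(f))$ has nonpositive mean. Apply von
Neumann's minimax theorem to each finite subset of $\cG_d$, and use the
compactness of the simplex of laws on admissible sequences. We obtain one
such law $\mathsf Q$ with
\begin{equation}\label{eq:Q}
 \sum_{\ell\ge0}\E_{\mathsf Q}\dist(f,\cC_\ell)^2\le C(1+\Phi(f))
 \qquad\text{for every }f\in\cG_d .
\end{equation}

\begin{procedure}[Averaged least squares]\leavevmode

\noindent\emph{Step 1 (Level).} For $n\ge L_d$, put
$\ell(n)=\lfloor\log_4(n/L_d)\rfloor$.

\noindent\emph{Step 2 (Fit).} For each admissible sequence, choose
$\hat g\in\cC_0\cup\dots\cup\cC_{\ell(n)}$ minimizing
$\sum_{j\le n}(Y_j-\hat g(X_j))^2$.

\noindent\emph{Step 3 (Average).} Output $\hat f_n=\E_{\mathsf Q}\hat g$.
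\end{procedure}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

For $g\in\cG_d$, put
\[
 \xi_g=\frac1n\sum_{j\le n}\bigl[(g-f)^2(X_j)-2\varepsilon_j(g-f)(X_j)\bigr]-\|g-f\|_2^2 .
\]
Conditioning on the design and then using Hoeffding's lemma shows that
$\xi_g$ is sub-Gaussian with variance proxy $(4\sigma^2+1/4)/n$. Let
$\ell\le\ell(n)$. By the definition of $\hat g$,
\[
 \|\hat g-f\|_2^2\le\dist(f,\cC_\ell)^2+2\max_g|\xi_g|,
\]
where the maximum is over at most $\exp(2^{\ell(n)+1}L_d)$ functions. Its
expectation is at most
$C(1+\sigma)(2^{\ell(n)}L_d/n)^{1/2}\le C(1+\sigma)2^{-\ell/2}$. By convexity
of the loss,
\[
 \sup_{m\ge n}R(\hat f_m,f)\le\E_{\mathsf Q}\dist(f,\cC_{\ell(n)})^2
 +C(1+\sigma)2^{-\ell(n)/2}.
\]
The sum of $1/n$ over each level set of $\ell(\cdot)$ is at most $3$, so
\eqref{eq:Q} gives \eqref{eq:main}.\qed

\section{Proof of the lower bounds}\label{sec:lower}

\subsection{The construction}

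\textbf{Step 1: Scales.} Put $n_j=2^{2^j-1}L_d$ and $w_j=2^{j+2}$. Let
$J\ge1$ be the first index with $n_J>n^*$. Set
$\rho_j=r_{\lceil n_{j-1}\rceil}$ for $1\le j\le J$, and $\rho_{J+1}=0$. For
$j\ge3$, the sum of $r_n/n$ over $n_{j-2}\le n<n_{j-1}$ is at least
$\rho_j(2^{j-2}-1)\log2$. As $K\ge1$, it follows that
$\sum_jw_j\rho_j\le CK$. Define
\[
 M_j=\lceil c_0(\rho_j-\rho_{j+1})2^{w_j}\rceil,\qquad \alpha_j=M_j2^{-w_j}.
\]
We have $\sum_{j\ge1}(w_j+1)2^{-w_j}<1/20$. For a small universal $c_0$,
therefore,
\begin{equation}\label{eq:mass}
 \sum_j\alpha_j\le\frac16,\qquad\sum_j(w_j+1)\alpha_j\le K,\qquad
 \sum_{l\ge j}\alpha_l\ge c_0\rho_j .
\end{equation}

\noindent\textbf{Step 2: The prior.} Reserve for each $j\le J$ its own
$w_j\times w_j$ array of coordinates. The arrays use at most
$128(1+\log_2n^*)^2\le d/2$ coordinates, denoted by $x$. Reserve $2^b$
further coordinates $y$, where $b=\lfloor\log_2(d/2)\rfloor$. Since $d\ge C$,
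we have $b\ge L_d$.

At scale $j$, draw $M_j$ independent terms. Each is the product of one
uniformly chosen variable from every row of array $j$. Denote all the terms
by $T_t$ and their widths by $w(t)$. Draw independent uniform indices
$\omega_t\in[2^b]$, and let $\nu$ be the law of
\[
 f(x,y)=\bigvee_tT_t(x)\,y_{\omega_t}.
\]
This function is monotone and Boolean. Influence is subadditive under
disjunction, and a conjunction of $w+1$ variables has influence
$(w+1)2^{-w}$. Thus $f\in\cF_K$ by \eqref{eq:mass}.

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Let $U_t$ be the set of points that satisfy $T_t$ and no other term. For
$t'\ne t$, averaging over the terms and over a uniform point gives
\[
 \P(T_{t'}=1\mid T_t=1)\le\Bigl(\frac{1+1/w(t')}2\Bigr)^{w(t')}\le e\,2^{-w(t')}.
\]
By \eqref{eq:mass}, $\E\mu(U_t)\ge(1-e/6)2^{-w(t)}\ge2^{-w(t)}/2$.

Fix $n\le n^*$ with $n_{j-1}\le n<n_j$, and a term $t$ of scale at least
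$j$. Given the terms, the number of sample points satisfying $T_t$ has mean
$n2^{-w(t)}\le b/2$. With probability at least $1/2$ it is at most $b-1$.
Condition on the terms and on a design with this property.

Reveal the noise, all the $\omega_{t'}$ with $t'\ne t$, and the value of
$y_{\omega_t}$ at each sample point satisfying $T_t$. This information
determines $\cD_n$. It leaves $\omega_t$ uniform on its cell $A$ in a
partition of $[2^b]$ into at most $2^{b-1}$ cells, so $\E[1/|A|]\le1/2$. On
$U_t$ we have $f=y_{\omega_t}$. The conditional variance of this variable,
averaged over $y$, equals $\frac14(1-1/|A|)$, whose mean is at least $1/8$.

Every estimator therefore has mean squared error at least $2^{-w(t)}/32$ on
$U_t$. The sets $U_t$ are disjoint, so the Bayes risk is at least
$\sum_{l\ge j}\alpha_l/32\ge c_0\rho_j/32\ge c_0r_n/32$.\qed

\subsection{Proof of Corollary~\ref{cor}}

Put $h=\sum_{L_d\le m\le n}1/m$. Then $h\le\lambda$, and $h\ge\lambda/4$ if
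$n\ge4L_d$. In that case \eqref{eq:main} gives
$R(\hat f_n,f)\le C(1+\sigma+\Phi(f))/\lambda$. For $n<4L_d$ the same bound
holds because the risk is at most $1$. Together with \eqref{eq:holder}, this
proves the upper bounds. For the lower bounds, apply
Theorem~\ref{thm:main}(ii) with $n^*=n$ and the constant sequence
$\min(1,K/\lambda)$, and note that $\cF_B\subseteq\cF_{K,B}$.

For the last assertion we localize the middle-layer functions of
\citet{biau-a}. Let $s=2\lceil\log_2n\rceil$. Let $g\in\cG_s$ equal $0$ below
the middle layer, $1$ above it, and independent fair bits on it. Let $l\ge0$
be the least integer with $2^{-l}(\sqrt s+2l)\le K$. Since
$1\le K\le\sqrt s$, we have $l\le C\sqrt s$ and $2^{-l}\ge cK/\sqrt s$. The
function $g(x)z_1\cdots z_l$ belongs to $\cF_K$ and uses $O(\log n)$
coordinates. Each random bit is unobserved with probability at least
$1-n2^{-s}\ge1/2$, and the middle layer has measure at least $c/\sqrt s$. The
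Bayes risk is thus at least $c2^{-l}/\sqrt s\ge cK/\log n$.\qed

\subsection{Proof of Theorem~\ref{thm:large}}

We use the directed Poincar\'e inequality of \citet[Theorem~1.10]{fp}. For
every real function $u$ on a cube, the nearest monotone real function $v$
satisfies
\begin{equation}\label{eq:directed}
 \|u-v\|_2^2\le\frac14\sum_i\E_\mu\min(0,\Delta_iu)^2 .
\end{equation}

\noindent\textbf{Step 1: A nearly monotone polynomial.} Let
$k=\lceil2/t\rceil$, $m=\lceil K\rceil$ and $s=mk$. Then $m^k\ge n^2$, and
$s\le K^2$ for large $n$. Split $s$ coordinates into $k$ blocks of size $m$.
Let $S$ range over the sets with one element in each block, and let the
$\omega_S$ be independent uniform signs. Put
\[
 \psi=m^{-k/2}\sum_S\omega_S\chi_S,\qquad
 \zeta=s^{-1/2}\sum_{i\le s}\chi_{\{i\}},\qquad
 u=\zeta+a\psi,\qquad a^2=\frac1{Ak\log k},
\]
where $A$ is a large universal constant. At each point,
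$\Delta_iu/2=(1+Z)/\sqrt s$, where $Z$ is a Rademacher sum of variance
$\tau=a^2k\le1$. Hoeffding's inequality gives
$\E\min(0,1+Z)^2\le2\tau e^{-1/(2\tau)}$. By \eqref{eq:directed} on
$\{0,1\}^s$,
\begin{equation}\label{eq:close}
 \nn{u-v}^2\le2a^2k^{1-A/2}\le(a/100)^2 .
\end{equation}
Also $\|u-v\|_2\le a$ for every $\omega$, because $\zeta$ is monotone.

\smallskip\noindent\textbf{Step 2: The budgets.} Let $\rho=e^{-1/k}$, and let
$f$ be $\frac12+\frac18T_\rho v$ clipped to $[0,1]$. It is monotone, so
$I(f)\le\sqrt s\le K$. Since $4j\rho^{2j}\le k$ for all $j$,
\[
 64\,I^{(2)}(f)\le2I^{(2)}(u)+2k\|u-v\|_2^2\le8(1+\tau)+2\tau\le18.
\]
Hence $f\in\cF_{K,1}$.

\smallskip\noindent\textbf{Step 3: Correlation with $\psi$.} Let $h$ be
$\frac12+\frac18T_\rho u=\frac12+\frac18(\rho\zeta+a\psi/e)$ clipped to
$[0,1]$. For fixed $x$, the variable $\psi(x)$ is symmetric, with variance
$1$ and fourth moment at most $3$. Since $h(x)$ is a nondecreasing function
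of it, $\E[h(x)\psi(x)]\ge0$. If $|\zeta(x)|\le2$, no clipping occurs when
$|\psi(x)|\le2$. Pairing $\psi(x)$ with $-\psi(x)$ then gives
\[
 \E[h(x)\psi(x)]\ge\frac a{8e}\,\E\bigl[\psi(x)^2;\,|\psi(x)|\le2\bigr]\ge\frac a{32e}.
\]
Such $x$ have measure at least $3/4$. With \eqref{eq:close}, we obtain
$\E\langle f,\psi\rangle\ge3a/(128e)-a/800\ge a/150$.

On the other hand, $\MI(\omega;\cD_n)\le n/(2\sigma^2)$, by comparison with
the law of the data under the zero function. By Pinsker's inequality, any
estimator $\tilde f$ with values in $[0,1]$ satisfies
\[
 \E\langle\tilde f,\psi\rangle\le\nn{\E[\psi\mid\cD_n]}
 \le\Bigl(2m^{-k}\sum_S\MI(\omega_S;\cD_n)\Bigr)^{1/2}\le\frac1{\sigma\sqrt n}.
\]
For large $n$ this is at most $a/300$. Since $\|\psi\|_2=1$, we conclude that
$\nn{\tilde f-f}^2\ge(a/300)^2\ge ct/\log(e/t)$. Clipping reduces an
arbitrary estimator to this case.\qed

\section{Discussion}\label{sec:disc}

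\noindent\textbf{The worst case is rare.} For $n_j=\lceil2^{2^j}L_d\rceil$
and $f\in\cF_K$ with $K\ge1$, inequality \eqref{eq:main} gives
$\sum_j2^jR(\hat f_{n_j},f)\le C(1+\sigma)K$. A given target can therefore
have risk at least $\eta K2^{-j}$ for only $C(1+\sigma)/\eta$ values of $j$,
whatever the dimension.

\medskip\noindent\textbf{The remaining gap.} Our results are sharp on
$\cF_K$, and on $\cF_{K,B}$ when $B\asymp K$. They do not give the exact rate
for every pair of budgets. For $B=1$ and $d=n^2$, for example, the upper and
lower bounds differ by at most $O(\log\log n)$.

\begin{openproblem}
Is the minimax rate over $\cF_{K,B}$ equal to $B/\log n$ throughout the range
$1\le B\le K\le\sqrt{\log n}$, when $d$ is a power of $n$?
\end{openproblem}

\noindent\textbf{Computational cost.} The codebooks come from an existence
argument. Unlike the thresholding estimator of \citet{biau-a}, our procedure
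has no useful bound on its running time.

\begin{openproblem}
Can \eqref{eq:main} be achieved for monotone $f$ in time polynomial in $n$
and $d$?
\end{openproblem}

\end{document}
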